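\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\inP}{\xrightarrow{\mathrm{p}}}
\newcommand{\inD}{\xrightarrow{\mathrm{d}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fr}{frac}

\title{STRONG CONSISTENCY OF BATCHING:\\
A CORRECTED THEOREM WITH AN ELEMENTARY PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
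The main theorem of Jeon, Chu, Pasupathy and Shashaani asserts that two
overlapping-batch estimators of a sampling distribution, OB-I and OB-II, are
strongly consistent. That theorem cannot be proved as stated, because it is
false. A single estimator based on iid data violates both of its conclusions for
every batching scheme it admits, and for some admitted schemes so does the
Gaussian sample mean. We give a short proof of a corrected theorem under a weaker
mixing condition. If the batch size $m_n$ also satisfies $m_n=o(n/\log n)$, then
batching centered at $c_n$ is strongly consistent \emph{if and only if}
$\sqrt{m_n}(c_n-\theta)\to0$ almost surely, where $\theta$ is the true parameter.
The order $n/\log n$ is sharp. The proof uses Hoeffding's lemma and the
definition of strong mixing, and needs no moment inequality or coupling theorem
for mixing sequences. The centering condition always holds for the median of the
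batch estimates, and we verify it for OB-I and OB-II under moment conditions.
\end{abstract}

\noindent\textbf{Keywords:} output analysis, overlapping batches, subsampling,
strong mixing

\section{INTRODUCTION}\label{sec:intro}

A simulation produces a stationary series $Y_1,Y_2,\ldots$ with marginal law $P$,
and a parameter $\theta=\theta(P)\in\RR^d$ is estimated by $\theta_n=\theta(P_n)$,
where $P_n$ is the empirical measure of the first $n$ outputs. Batching assesses
the error $\varepsilon_n:=\theta_n-\theta$ by recomputing the estimator on short
stretches of the same run. We ask when the histogram so obtained approaches the
distribution of the error on almost every run, and how little is needed to prove
that it does.

\subsection{The Strong Consistency Question}

Fix a deterministic batch size $m_n\le n$ and offset $d_n\ge1$. There are
$b_n:=\lfloor (n-m_n)/d_n\rfloor+1$ batches, the $i$-th being
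$(Y_{(i-1)d_n+1},\ldots,Y_{(i-1)d_n+m_n})$. Let $\theta_{i,n}$ be the value of
$\theta(\cdot)$ at the empirical measure of batch $i$, and let $\bar\theta_n$ be
the average of the $\theta_{i,n}$. For a \emph{center} $c\in\RR^d$, put
\begin{equation}\label{delta}
\Delta_n(c):=\sup_{t\in\RR^d}\bigg|\frac1{b_n}\sum_{i=1}^{b_n}
\II\big\{\sqrt{m_n}\,(\theta_{i,n}-c)\le t\big\}
-\PP\big(\sqrt n\,\varepsilon_n\le t\big)\bigg|.
\end{equation}
OB-I takes $c=\theta_n$ and OB-II takes $c=\bar\theta_n$.

Theorem 4.1 of \citet{jcps}, henceforth JCPS, asserts that
\begin{equation}\label{claim}
\Delta_n(\theta_n)\as0\qquad\text{and}\qquad\Delta_n(\bar\theta_n)\as0 .
\end{equation}
Its hypotheses, which we call the \emph{JCPS postulates}, are stationarity, a
central limit theorem for $\theta_n$, strong mixing with
$\sum_j(j+1)\alpha_j^{\delta/(\delta+2)}<\infty$ for some $\delta>0$, and
\begin{gather}
m_n\to\infty,\qquad m_n/n\to0,\tag{A.1}\\
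\textstyle\sum_n b_n^{-2}<\infty.\tag{A.2}
\end{gather}
The argument in JCPS applies an inequality for mixing sequences to the indicators
in~\eqref{delta} and obtains a tail bound of order $b_n^{-2}$. These indicators
do not inherit the mixing constants of the output, for two reasons. Each depends
on the whole run through the center, and about $m_n/d_n$ consecutive batches
share data. We show that each of these effects can make~\eqref{claim} fail.

\subsection{Batching and Subsampling}

OB-I is the block subsampling estimator of \citet{pr}, who proved its consistency
in probability under strong mixing. For iid data, with all subsets of size $m_n$
in place of batches, they also obtained almost sure convergence when
$\sqrt{m_n}\,\varepsilon_n\as0$ and $\sum_ne^{-\gamma n/m_n}<\infty$ for all
$\gamma>0$; see also \citet[Chapter 2]{prw}. This is the closest earlier result,
and the two conditions that we add to the JCPS postulates are modeled on it.
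\citet{dpr} prove almost sure uniform convergence of the empirical distribution
of block statistics under other notions of weak dependence. They use
combinatorial bounds on high moments and require $m_n/n$ to decay polynomially.
Centering at a subsampling median appears there and in \citet{bhpw}.

Our tools also have precedents. Conditioning on a lagged past, so as to split a
dependent sum into martingales and a small remainder, is a device of \citet{dajj}
and \citet{ad}. The treatment of a sum by residue classes goes back to
\citet{hoeffding}; see also \citet{janson}. Tail bounds similar in shape to
Lemma~\ref{lem:tail} are known through coupling \citep{bosq}. The change of
measure in Section~\ref{sec:negproofs} follows the usual argument for the lower
half of the law of the iterated logarithm of \citet{strassen}.

\subsection{Summary of Insight and Contribution}

The simplification comes from centering at the true $\theta$ first. Each
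indicator then depends on one batch only, and one conditional expectation deals
with overlap and serial dependence together. Any other center merely translates
the resulting empirical distribution.

\begin{enumerate}
\item (strong consistency) Theorem~\ref{thm:main} identifies exactly which centers
give strong consistency. Its proof, in Section~\ref{sec:mainproof}, quotes no
result about mixing sequences.
\item (usable centers) The batch median always qualifies
(Corollary~\ref{cor:median}). Under moment conditions both assertions
in~\eqref{claim} hold (Corollary~\ref{cor:moments}).
\item (counterexamples) We do not prove~\eqref{claim} under the JCPS postulates
alone. Theorems~\ref{thm:center} and~\ref{thm:overlap} show that this is
impossible, and that neither of our added conditions can be dropped.
\end{enumerate}

\section{MATHEMATICAL PRELIMINARIES}

This section fixes conventions and records the classical facts used later.

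\subsection{Notation}

(i) Inequalities between vectors are coordinatewise, $a\wedge b:=\min(a,b)$, and
$\|\cdot\|_\infty$ is the supremum norm of a function.
(ii) $F_n$ is the distribution function (cdf) of $\sqrt n\,\varepsilon_n$.
(iii) $R_{i,n}:=\sqrt{m_n}(\theta_{i,n}-\theta)$ and
$U_n(t):=b_n^{-1}\sum_{i=1}^{b_n}\II\{R_{i,n}\le t\}$.
(iv) $\fr(x)$ is the fractional part of $x$.
All estimators are measurable functions of the data.

\subsection{Definitions}

\begin{definition}[Strong Mixing Constants]\label{def:alpha}
For $j\ge1$, $\alpha_j$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over
$s\ge1$, $A\in\sigma(Y_1,\ldots,Y_s)$ and $B\in\sigma(Y_{s+j},Y_{s+j+1},\ldots)$.
The sequence $\{\alpha_j\}$ is nonincreasing.
\end{definition}

\begin{definition}[Effective Number of Batches]
$k_n:=b_n\wedge(n/m_n)$.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Stationarity]\label{ass:stat}
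The sequence $\{Y_j,\ j\ge1\}$ is strictly stationary.
\end{assumption}

\begin{assumption}[CLT]\label{ass:clt}
$\sqrt n\,\varepsilon_n\inD Z\sim N(0,\Sigma)$, where $\Sigma_{jj}>0$ for each $j$.
We write $\Phi$ for the cdf of $Z$.
\end{assumption}

\begin{assumption}[Strong Mixing]\label{ass:mix}
$\sum_j j\,\alpha_j<\infty$.
\end{assumption}

The JCPS mixing condition implies Assumption~\ref{ass:mix}, since $\alpha_j\le1$.

\begin{remark}[Positive Variances]
The condition $\Sigma_{jj}>0$ says that $\Phi$ is continuous. JCPS use it tacitly
when they invoke P\'olya's theorem, and it cannot be omitted. Take iid uniform
data, and let $\theta(Q)=1/N$ if the support of $Q$ has $N<\infty$ points and
$\theta(Q)=0$ otherwise. Then $\sqrt n\,\varepsilon_n=n^{-1/2}$ and
$\sqrt{m_n}(\bar\theta_n-\theta)=m_n^{-1/2}$, yet $\Delta_n(\bar\theta_n)=1$.
\end{remark}

\subsection{Useful Results}

\begin{lemma}[Hoeffding's Lemma, \citealp{hoeffding}]\label{lem:hoeffding}
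If $0\le X\le1$, $\mathcal G$ is a $\sigma$-algebra and $\lambda\in\RR$, then
$\EE[e^{\lambda(X-\EE[X\mid\mathcal G])}\mid\mathcal G]\le e^{\lambda^2/8}$.
\end{lemma}

Indeed, the logarithm of the left side and its derivative vanish at $\lambda=0$.
Its second derivative is the variance of a law on $[0,1]$, hence at most $1/4$.

\begin{theorem}[P\'olya's Theorem]\label{thm:polya}
If a sequence of cdfs on $\RR^d$ converges to a continuous cdf at every point of
$\mathbb Q^d$, then it converges uniformly.
\end{theorem}

This is Lemma 2.11 of \citet{vdv}, since monotonicity extends the convergence
from $\mathbb Q^d$ to $\RR^d$. The next result is used only for
Corollary~\ref{cor:moments}.

\begin{theorem}[\citealp{burkholder}]\label{thm:burk}
For $p\ge2$ there is $C_p<\infty$ such that all martingale differences
$D_1,\ldots,D_N$ satisfy $\|\sum_iD_i\|_{L^p}\le C_p\sqrt N\max_i\|D_i\|_{L^p}$.
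\end{theorem}

\section{EXAMPLE SETTINGS}\label{sec:examples}

Three settings will mark the limits of strong consistency. In each, $d=1$ and the
data are iid, so that $\alpha_j=0$ for all $j$. The observations are almost surely
distinct, so the empirical measure of $N$ of them has $N$ support points.

\subsection*{Example I (A Mean with Rare Gross Errors)}

Let the $Y_j$ be uniform on $(0,1)$. For a law $Q$ on $[0,1]$ with mean $\mu(Q)$,
put
\[
\theta(Q):=\mu(Q)+N\,\II\big\{\fr(N\mu(Q))<N^{-1/4}\big\}
\]
if the support of $Q$ has $N<\infty$ points, and $\theta(Q):=\mu(Q)$ otherwise.
Thus $\theta=1/2$. Call a block of $N$ consecutive observations \emph{marked} if
its sum has fractional part below $N^{-1/4}$. The estimate from a block is its
sample mean, plus $N$ if the block is marked.

Given all observations that precede the last one of a block, the fractional part
of the block's sum is uniform. Hence \emph{blocks with distinct right endpoints
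are marked independently}, a block of length $N$ with probability $N^{-1/4}$. In
particular, $\theta_n$ equals the sample mean with probability $1-n^{-1/4}$, so
Assumption~\ref{ass:clt} holds with $\Sigma=1/12$.

\subsection*{Example II (The Gaussian Sample Mean)}

Let the $Y_j$ be standard normal and let $\theta(Q)$ be the mean of $Q$. Then
$\theta=0$, and $F_n=\Phi$ is the standard normal cdf for every $n$.

\subsection*{Example III (A Mean of Scores that Change with the Sample Size)}

Let the $Y_j$ be uniform on $(0,1)$. Splitting the binary digits of $Y_1$ into
infinitely many infinite sets gives Borel functions $s_1,s_2,\ldots$ such that
$s_1(Y_1),s_2(Y_1),\ldots$ are iid standard normal. Put $\theta(Q):=\int s_N\,dQ$
if the support of $Q$ has $N<\infty$ points, and $\theta(Q):=0$ otherwise. Then
$\theta=0$ and $\theta_n=n^{-1}\sum_{j\le n}s_n(Y_j)$, so again $F_n=\Phi$ is
standard normal.

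\section{STRONG CONSISTENCY OF OB-I AND OB-II}\label{sec:results}

One statement covers OB-I, OB-II and every other choice of center.

\begin{theorem}[Strong Consistency of Batching]\label{thm:main}
Let Assumptions~\ref{ass:stat}--\ref{ass:mix} hold, let $m_n\to\infty$, and
suppose that
\begin{equation}
\sum_n e^{-\gamma k_n}<\infty\quad\text{for every }\gamma>0.\tag{B}
\end{equation}
Then $\|U_n-\Phi\|_\infty\as0$, and for every sequence of random vectors $c_n$,
\begin{equation}\label{iff}
\Delta_n(c_n)\as0\quad\Longleftrightarrow\quad\sqrt{m_n}\,(c_n-\theta)\as0 .
\end{equation}
If \textup{(B)} is weakened to $k_n\to\infty$, the same assertions hold with
convergence in probability throughout.
\end{theorem}

The following points relate the theorem to the JCPS postulates.

\begin{enumerate}
\item We have $e^{-\gamma k_n}\le2(\gamma b_n)^{-2}+e^{-\gamma n/m_n}$. So (A.2)
and $m_n=o(n/\log n)$ imply (B), whatever the overlap.
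\item Say that the overlap is \emph{bounded} if $d_n\ge\kappa m_n$ for a fixed
$\kappa\in(0,1]$. Then $k_n\ge\kappa b_n$, and (A.2) alone implies (B).
\item For OB-I, the right side of~\eqref{iff} holds whenever $m_n=o(n/\log n)$ and
$\|\varepsilon_n\|=O(\sqrt{(\log n)/n})$ almost surely. A law of the iterated
logarithm for $\theta_n$ is more than enough.
\item The JCPS postulates give $k_n\to\infty$ and $\sqrt{m_n}\,\varepsilon_n\inP0$.
They therefore do imply $\Delta_n(\theta_n)\inP0$, in agreement with \citet{pr}.
\end{enumerate}

\begin{corollary}[Median Centering]\label{cor:median}
Let Assumptions~\ref{ass:stat}--\ref{ass:mix} and \textup{(B)} hold, with
$m_n\to\infty$. If $c_n$ is a coordinatewise median of
$\theta_{1,n},\ldots,\theta_{b_n,n}$, then $\Delta_n(c_n)\as0$.
\end{corollary}

\begin{corollary}[OB-I and OB-II]\label{cor:moments}
Let Assumptions~\ref{ass:stat}--\ref{ass:mix} hold, with $m_n\to\infty$. If, for
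some $p\ge6$,
\[
\limsup_n\EE\|\sqrt n\,\varepsilon_n\|^p<\infty
\qquad\text{and}\qquad\sum_nk_n^{-p/2}<\infty,
\]
then both assertions in~\eqref{claim} hold.
\end{corollary}

With $p=6$, the series converges under (A.2) if the overlap is bounded. It also
converges for fully overlapping batches of size $\lfloor\sqrt n\rfloor$, a choice
used in the experiments of JCPS.

We turn to the negative results. The first includes non-overlapping batches, and
more generally schemes that satisfy (B).

\begin{theorem}[Inconsistency from the Center]\label{thm:center}
In Example I, take any batching scheme satisfying \textup{(A.1)} and
\textup{(A.2)}. The JCPS postulates hold, but almost surely
\[
\limsup_n\Delta_n(\theta_n)\ge\tfrac12\qquad\text{and}\qquad
\limsup_n\Delta_n(\bar\theta_n)\ge\tfrac12 .
\]
Moreover, $\Delta_n(\bar\theta_n)$ does not tend to zero in probability.
\end{theorem}

The second shows that without (B) every center may fail, including $\theta$
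itself.

\begin{theorem}[Inconsistency from Overlap]\label{thm:overlap}
Fix $C>0$ and let $d_n=1$. For large $n$, take
$m_n=\lceil n/(C\log\log n)\rceil$ in Example II, or
$m_n=\lceil n/(C\log n)\rceil$ in Example III. In both cases the JCPS postulates
hold, but almost surely
\[
\limsup_n\ \inf_{c\in\RR}\Delta_n(c)>0 .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Fix $n$ with $m_n\le n/2$ and a gap $g>0$. Write $m=m_n$, $b=b_n$ and
$h:=\lceil(m+g)/d_n\rceil$. Since $b\,d_n\ge n-m\ge n/2$,
\begin{equation}\label{hb}
\frac hb\le\frac{2m}n+\frac{2g}n+\frac1b\le\frac5{k_n\wedge(n/g)} .
\end{equation}
Let $\mathcal G_i$ be generated by the observations up to the end of batch $i$,
with $\mathcal G_i$ trivial for $i\le0$. If $\xi_i$ is a fixed integrable function
evaluated on batch $i$, then $\EE\xi_i=\EE\xi_1$, and we write
\begin{equation}\label{split}
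\xi_i-\EE\xi_1=D_i+V_i,\qquad
D_i:=\xi_i-\EE[\xi_i\mid\mathcal G_{i-h}],\qquad
V_i:=\EE[\xi_i\mid\mathcal G_{i-h}]-\EE\xi_i .
\end{equation}
For $r=1,\ldots,h$, let $M_r$ be the sum of the $D_i$ with $i\le b$ and
$i\equiv r\pmod h$, and let $N_r\ge0$ be the number of its terms, so that
$\sum_rN_r=b$. Each $M_r$ is a sum of martingale differences, because
$D_{i-h},D_{i-2h},\ldots$ are $\mathcal G_{i-h}$-measurable.

\begin{lemma}[Tail Bound]\label{lem:tail}
Under Assumption~\ref{ass:stat}, if $m_n\le n/2$, then for all $t\in\RR^d$ and
$x>0$,
\[
\PP\big(|U_n(t)-F_{m_n}(t)|>2x\big)\le
2\exp\Big\{-\tfrac25x^2\,(k_n\wedge\sqrt n)\Big\}
+\frac{2\alpha_{\lceil\sqrt n\rceil}}{x}.
\]
\end{lemma}

\begin{proof}
Take $\xi_i=\II_{B_i}$ with $B_i:=\{R_{i,n}\le t\}$, so that
$\EE\xi_i=F_{m_n}(t)$.

For $i\le h$ we have $V_i=0$. For $i>h$, batch $i$ starts
$hd_n-m+1\ge\lceil g\rceil$ steps after batch $i-h$ ends. Since $\EE V_i=0$ and
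$A_i:=\{V_i>0\}\in\mathcal G_{i-h}$, Definition~\ref{def:alpha} gives
\begin{equation}\label{drift}
\EE|V_i|=2\,\EE[V_i\II_{A_i}]
=2\big(\PP(A_i\cap B_i)-\PP(A_i)\PP(B_i)\big)\le2\alpha_{\lceil g\rceil}.
\end{equation}
By Markov's inequality, $\PP(|\sum_iV_i|>bx)\le2\alpha_{\lceil g\rceil}/x$.

Next, apply H\"older's inequality, and then Lemma~\ref{lem:hoeffding} to the terms
of each $M_r$ from last to first:
\[
\EE e^{\lambda\sum_iD_i}\le\prod_{r=1}^h\big(\EE e^{\lambda hM_r}\big)^{1/h}
\le\prod_{r=1}^he^{\lambda^2hN_r/8}=e^{\lambda^2hb/8}.
\]
Markov's inequality with $\lambda=\pm4x/h$ gives
$\PP(|\sum_iD_i|>bx)\le2e^{-2x^2b/h}$. Add the two bounds, take $g=\sqrt n$, and
use~\eqref{hb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (B) forces $k_n\to\infty$, so Lemma~\ref{lem:tail} applies for large
$n$. Its bound is summable in $n$, by (B) and because
$\sum_n\alpha_{\lceil\sqrt n\rceil}=\sum_j(2j-1)\alpha_j<\infty$. Also
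$F_{m_n}(t)\to\Phi(t)$. By the Borel--Cantelli lemma, almost surely
$U_n(t)\to\Phi(t)$ for all $t\in\mathbb Q^d$. Theorem~\ref{thm:polya} now gives
\[
e_n:=\|U_n-\Phi\|_\infty+\|F_n-\Phi\|_\infty\as0 .
\]

Put $z_n:=\sqrt{m_n}(c_n-\theta)$ and $\rho(z):=\|\Phi(\cdot+z)-\Phi\|_\infty$.
Since $\Delta_n(c_n)=\|U_n(\cdot+z_n)-F_n\|_\infty$, the triangle inequality gives
$|\Delta_n(c_n)-\rho(z_n)|\le e_n$. Finally, for $z\in\RR^d$ with coordinates
$z^{(j)}$,
\[
\max_j\PP\big(0<Z^{(j)}\le|z^{(j)}|\big)\ \le\ \rho(z)\ \le\
\sum_j\frac{|z^{(j)}|}{\sqrt{2\pi\Sigma_{jj}}}.
\]
For the lower bound, set the $j$-th argument of $\Phi(\cdot+z)-\Phi$ to zero and
send the others to $+\infty$. For the upper bound, shift one coordinate at a time.
Thus $\rho(z_n)\to0$ exactly when $z_n\to0$, which proves~\eqref{iff}.

If only $k_n\to\infty$, every subsequence has a further subsequence along which
(B) holds, and along which therefore $e_n\as0$. Hence $e_n\inP0$, and the same
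inequalities give~\eqref{iff} in probability.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:median} and Corollary~\ref{cor:moments}}

\begin{proof}[Proof of Corollary~\ref{cor:median}]
Almost surely, each marginal cdf of $U_n$ converges uniformly to the corresponding
marginal of $\Phi$. For every $x>0$ it is then eventually below $1/2$ at $-x$ and
above $1/2$ at $x$, so its medians lie in $[-x,x]$. Hence
$\sqrt{m_n}(c_n-\theta)\as0$, and~\eqref{iff} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
The series condition implies (B), so it suffices to check the right side
of~\eqref{iff}. We use the fact that nonnegative random variables with summable
means tend to zero almost surely. For OB-I,
$\EE\|\sqrt{m_n}\,\varepsilon_n\|^p=O((m_n/n)^{p/2})=O(k_n^{-p/2})$, which is
summable.

For OB-II, let $\xi_i$ be a fixed coordinate of $R_{i,n}$. The same coordinate of
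$\sqrt{m_n}(\bar\theta_n-\theta)$ is $b^{-1}\sum_i\xi_i$. For large $n$ the $\xi_i$
are bounded in $L^p$, so $\EE\xi_1\to0$ by Assumption~\ref{ass:clt} and uniform
integrability. Use~\eqref{split} with $g=n^{5/8}$. By Theorem~\ref{thm:burk},
$\|\sum_iD_i\|_{L^p}=O(\sum_r\sqrt{N_r})=O(\sqrt{hb})$. By~\eqref{hb},
\[
\EE\Big|\frac1b\sum_iD_i\Big|^p=O\big(k_n^{-p/2}+n^{-3p/16}\big),
\]
which is summable because $3p/16\ge9/8$.

To bound $V_i$, clip $\xi_i$ to $[-T,T]$, where $T\ge1$. The clipped variable is
$-T+\int_{-T}^T\II\{\xi_i>u\}\,du$, and it differs from $\xi_i$ by $O(T^{-5})$ in
$L^1$. The bound~\eqref{drift} holds for any event determined by batch $i$.
Integrating it over $u$ gives, uniformly in $i$,
\[
\EE|V_i|\le4T\alpha_{\lceil g\rceil}+O(T^{-5}).
\]
Monotonicity and Assumption~\ref{ass:mix} give $\alpha_j=O(j^{-2})$, so
$\alpha_{\lceil g\rceil}=O(n^{-5/4})$. With $T=n^{5/24}$ we get
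$\EE|b^{-1}\sum_iV_i|=O(n^{-25/24})$, which is summable. Hence
$b^{-1}\sum_i\xi_i\as0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:center} and Theorem~\ref{thm:overlap}}
\label{sec:negproofs}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
The postulates on the data and the estimator were checked in
Section~\ref{sec:examples}. Let $f_n$ be the fraction of marked batches. Batches
have distinct right endpoints, so $b_nf_n$ is binomial with parameters $b_n$ and
$q_n:=m_n^{-1/4}\to0$. Thus $\EE(f_n-q_n)^4=O(b_n^{-2})$, and (A.2) gives
$f_n\as0$. An unmarked batch has $\theta_{i,n}<1$. Taking $t=0$ in~\eqref{delta},
\begin{equation}\label{bad}
\inf_{c\ge1}\Delta_n(c)\ \ge\ 1-f_n-F_n(0)\ \as\ \tfrac12 .
\end{equation}
It remains to show that each center is at least $1$ infinitely often.

The blocks $(Y_1,\ldots,Y_n)$, $n\ge1$, are marked independently, and
$\sum_nn^{-1/4}=\infty$. By the second Borel--Cantelli lemma, almost surely
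$\theta_n\ge1$ infinitely often.

For OB-II, (A.2) forces $b_n\ge\sqrt n$ for infinitely many $n$. For these $n$,
Chebyshev's inequality gives
\[
\PP(f_n<q_n/2)\le\frac4{b_nq_n}\le4n^{-1/4}.
\]
When $f_n\ge q_n/2$ and $n$ is large,
$\bar\theta_n\ge m_nf_n\ge m_n^{3/4}/2\ge1$. So $\PP(\bar\theta_n\ge1)\to1$ along
a subsequence, and in particular $\bar\theta_n\ge1$ infinitely often with
probability one. Both claims about OB-II now follow from~\eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Condition (A.1) is clear, and (A.2) holds because $b_n/n\to1$. For a cdf $G$, put
$\dist(G):=\inf_z\|G(\cdot+z)-\Phi\|_\infty$. This is $1$-Lipschitz in $G$ for the
supremum norm. Since $F_n=\Phi$, we have $\inf_c\Delta_n(c)=\dist(U_n)$.

Let $a:=(2C)^{-1/2}$ and $G_a:=\frac12\Phi+\frac12\Phi(\cdot-a)$. The variance of
$G_a$ exceeds $1$, so $G_a$ is not a translate of $\Phi$. The function
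$z\mapsto\|G_a(\cdot+z)-\Phi\|_\infty$ is therefore positive. It is also
continuous and tends to $1$ as $|z|\to\infty$. Hence $\eta:=\dist(G_a)/2>0$.

Let $X_1,\ldots,X_\ell$ be iid standard normal. Let $H$ be the empirical cdf of
the $\ell-m+1$ moving sums $m^{-1/2}(X_i+\cdots+X_{i+m-1})$, and let
$E:=\{\dist(H)>\eta\}$. We claim that, as $m\to\infty$ and $\ell/m\to\infty$,
eventually
\begin{equation}\label{lower}
\PP(E)\ge\tfrac14e^{-a^2\ell/m}.
\end{equation}
Let $\PP'$ be the law obtained by adding $a/\sqrt m$ to each of the last
$\lfloor\ell/2\rfloor$ variables. This leaves the moving sums within the first
half unchanged and adds $a$ to those within the second half. Only $m-1=o(\ell)$
sums meet both halves. Lemma~\ref{lem:tail}, applied to each half, and
Theorem~\ref{thm:polya} show that $\|H-G_a\|_\infty\to0$ in $\PP'$-probability.
So eventually $\PP'(E)\ge1/2$, and the Cauchy--Schwarz inequality gives
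\[
\tfrac14\le\PP'(E)^2\le\PP(E)\,\EE\big[(d\PP'/d\PP)^2\big]
=\PP(E)\,e^{a^2\lfloor\ell/2\rfloor/m}.
\]
This proves~\eqref{lower}.

We apply~\eqref{lower} along a sequence $n_j$ with $m=m_{n_j}$, writing $H_j$ and
$E_j$ for $H$ and $E$.
\begin{itemize}
\item In Example II, take $n_j=j!$ and let the $X$'s be
$Y_{n_{j-1}+1},\ldots,Y_{n_j}$. These stretches are disjoint, so the $E_j$ are
independent. Also $\|U_{n_j}-H_j\|_\infty\le n_{j-1}/b_{n_j}\to0$.
\item In Example III, take $n_j=j^2$ and $X_i=s_m(Y_i)$ for $i\le n_j$, so that
$H_j=U_{n_j}$. For large $j$ the sizes $m_{n_j}$ are strictly increasing, so the
$E_j$ use different scores and are independent.
\end{itemize}
In both cases $\ell/m\to\infty$ and $\ell/m\le2C\log j$; in the first case this
uses $\log j!\le j^2$. By~\eqref{lower}, $\PP(E_j)\ge1/(4j)$ for large $j$. The
second Borel--Cantelli lemma gives $\limsup_j\dist(U_{n_j})\ge\eta$ almost surely.
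\end{proof}

\section{SUMMARY OF INSIGHT AND POSTSCRIPT}

\begin{enumerate}
\item[(a)] Strong consistency is governed by $k_n=b_n\wedge(n/m_n)$. Raising $b_n$
through overlap cannot make up for batches that are too long.
\item[(b)] A central limit theorem says nothing about rare large errors, and these
can displace both $\theta_n$ and $\bar\theta_n$. Under (B) they do not displace
the batch median.
\item[(c)] Over the class of estimators considered here, $m_n=o(n/\log n)$ cannot
be relaxed to $m_n\le\epsilon\,n/\log n$ for any fixed $\epsilon>0$. We do not
claim that (B) is necessary for each individual estimator, or that the exponent
$6$ in Corollary~\ref{cor:moments} is optimal.
\item[(d)] The results of JCPS on higher-order accuracy and confidence regions are
separate statements, and we have not examined them here.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Agarwal and Duchi(2013)]{ad}
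Agarwal, A. and Duchi, J.~C. (2013). The generalization ability of online
algorithms for dependent data. \emph{IEEE Transactions on Information Theory},
59:573--587.

\bibitem[Bertail et~al.(2004)]{bhpw}
Bertail, P., Haefke, C., Politis, D.~N., and White, H. (2004). Subsampling the
distribution of diverging statistics with applications to finance.
\emph{Journal of Econometrics}, 120:295--326.

\bibitem[Bosq(1993)]{bosq}
Bosq, D. (1993). Bernstein-type large deviations inequalities for partial sums of
strong mixing processes. \emph{Statistics}, 24:59--70.

\bibitem[Burkholder(1973)]{burkholder}
Burkholder, D.~L. (1973). Distribution function inequalities for martingales.
\emph{Annals of Probability}, 1:19--42.

\bibitem[Doukhan et~al.(2011)]{dpr}
Doukhan, P., Prohl, S., and Robert, C.~Y. (2011). Subsampling weakly dependent
time series and application to extremes. \emph{TEST}, 20:447--479.

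\bibitem[Duchi et~al.(2012)]{dajj}
Duchi, J.~C., Agarwal, A., Johansson, M., and Jordan, M.~I. (2012). Ergodic mirror
descent. \emph{SIAM Journal on Optimization}, 22:1549--1578.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Janson(2004)]{janson}
Janson, S. (2004). Large deviations for sums of partly dependent random variables.
\emph{Random Structures \& Algorithms}, 24:234--248.

\bibitem[Jeon et~al.(2023)]{jcps}
Jeon, Y., Chu, Y., Pasupathy, R., and Shashaani, S. (2023). Uncertainty
quantification using simulation output: batching as an inferential device.
arXiv:2311.04159.

\bibitem[Politis and Romano(1994)]{pr}
Politis, D.~N. and Romano, J.~P. (1994). Large sample confidence regions based on
subsamples under minimal assumptions. \emph{Annals of Statistics}, 22:2031--2050.

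\bibitem[Politis et~al.(1999)]{prw}
Politis, D.~N., Romano, J.~P., and Wolf, M. (1999). \emph{Subsampling}. Springer,
New York.

\bibitem[Strassen(1964)]{strassen}
Strassen, V. (1964). An invariance principle for the law of the iterated
logarithm. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte
Gebiete}, 3:211--226.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\end{thebibliography}
\end{document}
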